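# GENERIC WELL-POSEDNESS OF VECTOR VARIATIONAL INEQUALITY PROBLEMS AND THE NUMBER OF CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector variational inequality problems with $m$ monotone criteria, ordered by $\mathbb R^m_+$, on a bounded closed convex subset of a reflexive Banach space. We ask whether a generic constant perturbation of the mapping makes the problem well-posed and its whole solution set stable in norm. For $m=1$ this is classical. Let $m\ge2$. When the criteria are subdifferentials of continuous convex functions bounded on the feasible set, we prove that the answer in $\ell^p$ is yes for $1<p<(m+1)/(m-1)$ and no for $(m+1)/(m-1)<p<\infty$. The positive result follows from an asymptotic smoothness condition on the dual space, and it covers two such criteria in Hilbert space. For general monotone mappings the answer is no in every infinite-dimensional Hilbert space, already with two continuous criteria. The endpoint $p=(m+1)/(m-1)$ for subdifferentials is left open.

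*2020 Mathematics Subject Classification.* 47H05, 49J40, 49K40, 46B20.

*Key words and phrases.* Vector variational inequality, well-posedness, Minty-type lemma, variational principle, asymptotic smoothness.

## 1. INTRODUCTION

Throughout, $X$ is a real reflexive Banach space and $K\subset X$ is nonempty, bounded, closed and convex. The space $\mathbb R^m$ is ordered by $C=\mathbb R^m_+$, and $\Delta=\{\xi\in C:\sum_j\xi_j=1\}$. We write an operator $B\in L(X,\mathbb R^m)$ as $(b_1,\dots,b_m)$ with $b_j\in X^*$, and put $\|B\|=\max_j\|b_j\|$. Let $T=T_1\times\dots\times T_m$, where the *criteria* $T_j:K\to2^{X^*}$ have nonempty values. A set is *residual* if it contains a dense $G_\delta$ set.

Vector variational inequalities go back to Giannessi [7]. The set-valued problem of Konnov & Yao [9], written for the perturbed mapping $T-B$, is the following.

**(GVVIP)$_B$.** Find $x\in K$ such that for each $y\in K$ some $t\in T(x)$ satisfies
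$$\langle t-B,y-x\rangle\notin-\operatorname{int}C.$$

We denote its solution set by $S(B)$. Lee & Kang [10] introduced a version along line segments.

**(LGVVIP)$_B$.** Find $x\in K$ such that for each $y\in K$ and all $w\in[x,y]$ sufficiently close to $x$, some $t\in T(w)$ satisfies
$$\langle t-B,y-w\rangle\notin-\operatorname{int}C.$$

The existence arguments in [9, 10] rest on weak compactness. They do not say whether approximate solutions are close in norm to solutions, or whether $S(B)$ depends continuously on $B$. For one monotone hemicontinuous criterion, both properties hold for a residual set of $B$, by a theorem of Kenderov [8]. We ask whether this remains true for several criteria. The difficulty is that $S(B)$ collects the solutions of a continuum of scalar problems, and one perturbation has to control all of them.

Stability has been studied in finite dimensions by Cheng & Zhu [1], under strong monotonicity by Lee, Kim, Lee & Yen [11], and generically on compact sets by Yu [16]. The variational principles of Finet, Quarta & Troestler [4] produce individual strong efficient points, and Rocca [14] proves genericity results in spaces of objective functions. For linear criteria in finite dimensions, the underlying geometry is that of Ewald, Larman & Rogers [3], sharpened by Fu, Pokorný & Rataj [6]. We know of no earlier answer to the question above in infinite dimensions.

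We show that the answer depends on $m$, on the space, and on whether $T$ has a potential. For subdifferentials of continuous convex functions bounded on $K$, it is positive if the modulus of asymptotic smoothness of $X^*$ is $o(t^{(m+1)/2})$ (Theorem 4.2). This exponent cannot be lowered, even for $T=0$ (Theorem 5.1). Without a potential, the answer is negative in Hilbert space for every $m\ge2$ (Theorem 5.2). In both counterexamples *every* $B$ in a nonempty open set fails.

## 2. MONOTONE MAPPINGS AND WELL-POSEDNESS

**Definition 2.1.**

(1) $T$ is *monotone* if $\langle t-t',x-y\rangle\ge0$ for all $j$, all $x,y\in K$, $t\in T_j(x)$ and $t'\in T_j(y)$.

(2) $T$ is *potential* if $T_j=\partial f_j$ on $K$, where each $f_j:X\to\mathbb R$ is continuous, convex and bounded on $K$.

(3) (Lee & Kang [10]) $T$ is *generalized $C$-L-pseudomonotone* if the following holds for all distinct $x,y\in K$ and all $w\in(x,y]$ sufficiently close to $x$: whenever $\langle t',y-w\rangle\notin-\operatorname{int}C$ for some $t'\in T(w)$, also $\langle t,y-w\rangle\notin-\operatorname{int}C$ for some $t\in T(y)$.

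Clearly (2) implies (1), and (1) implies (3) for every $T-B$. Conversely, let $T$ be single-valued and hemicontinuous, that is, weakly continuous on segments. If every $T-B$ satisfies (3), then $T$ is monotone. Indeed, suppose that $\langle T_j(y),v\rangle<\langle T_j(x),v\rangle$ with $v=y-x$. Choose $\langle b_j,v\rangle$ strictly between these numbers, and $\langle b_i,v\rangle>\langle T_i(y),v\rangle$ for $i\ne j$. Then (3) fails for $T-B$. So monotonicity is the natural hypothesis once constant perturbations are allowed.

For $\varepsilon\ge0$, let $S_\varepsilon(B)$ be the set of $x\in K$ such that for each $y\in K$ some $t\in T(x)$ satisfies $\max_j\langle t_j-b_j,y-x\rangle\ge-\varepsilon$. Then $S_0(B)=S(B)$, and
$$S_\varepsilon(B')\subset S_{\varepsilon+\|B'-B\|\operatorname{diam}K}(B).\tag{2.1}$$

**Definition 2.2.**

(1) The problem is *well-posed at $B$* if every sequence $x_n\in S_{\varepsilon_n}(B)$ with $\varepsilon_n\to0$ has a subsequence converging in norm to a point of $S(B)$.

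(2) It is *stable at $B$* if $S(B')\to S(B)$ in the Hausdorff distance of the norm as $B'\to B$.

In particular, $S(B)$ is norm compact when the problem is well-posed at $B$.

**Definition 2.3.** The *modulus of asymptotic smoothness* of $X^*$ is
$$\bar\rho(t)=\sup\Big\{\limsup_n\|v+tw_n\|-1:\ \|v\|=1,\ \|w_n\|\le1,\ w_n\rightharpoonup0\text{ in }X^*\Big\}.$$

Let $1<p<\infty$ and $1/p+1/q=1$. For $X=\ell^p$ we have $\bar\rho(t)=(1+t^q)^{1/q}-1=O(t^q)$. In general, $\bar\rho$ is at most twice the usual modulus of smoothness of $X^*$. Hence $\bar\rho(t)=O(t^{\min\{q,2\}})$ for $X=L^p(0,1)$, and $\bar\rho(t)=O(t^2)$ for Hilbert spaces.

## 3. MINTY-TYPE LEMMAS AND A TAIL ESTIMATE

We use a standard consequence of the separation theorem. If the maximum of finitely many real convex functions on $K$ is nonnegative on $K$, then so is some convex combination of them.

**Lemma 3.1.** *Let $T$ be monotone and $x\in K$. The following are equivalent.*

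(a) $x\in S(B)$.

(b) *$x$ solves* (LGVVIP)$_B$.

*If $T$ is single-valued, they are also equivalent to*

(c) *there is $\xi\in\Delta$ with $\sum_j\xi_j\langle T_j(x)-b_j,y-x\rangle\ge0$ for all $y\in K$.*

*Proof.* Suppose that $\langle t_j-b_j,y-x\rangle\ge0$ with $t_j\in T_j(x)$. Monotonicity gives $\langle t'-b_j,y-w\rangle\ge0$ for all $w\in(x,y]$ and $t'\in T_j(w)$. So (a) implies (b), and taking $w=x$ gives the converse. The equivalence with (c) follows by separation. □

**Lemma 3.2.** *Let $T$ be potential, and put $h_B(x)=(\langle b_j,x\rangle-f_j(x))_{j=1}^m$.*

(a) *If $x\in S_\varepsilon(B)$, there is $\xi\in\Delta$ with $\xi\cdot h_B(y)\le\xi\cdot h_B(x)+\varepsilon$ for all $y\in K$.*

(b) *If $\xi\in\Delta$ and $x$ maximizes $\xi\cdot h_B$ on $K$, then $x\in S(B)$. In particular, $S(B)\neq\emptyset$.*

(c) *If $B_n\to B$, $\varepsilon_n\to0$, $x_n\in S_{\varepsilon_n}(B_n)$ and $x_n\rightharpoonup x$, then $x\in S(B)$.*

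*Proof.* For (a), the subgradient inequality gives $\max_j(h_B(x)-h_B(y))_j\ge-\varepsilon$ for all $y\in K$, and we apply separation. For (b), given $y$, some $j$ satisfies $f_j'(x;y-x)\ge\langle b_j,y-x\rangle$, and this directional derivative is attained by a subgradient. For (c), take $\xi_n$ from (a), pass to a subsequence with $\xi_n\to\xi$, and use (b) and the weak upper semicontinuity of $\xi\cdot h_B$. □

The next lemma is used in both counterexamples.

**Lemma 3.3.** *Let $q>1$, $a_k\ge0$ and $\tau_k=\sum_{j\ge k}a_j^q$, with $\tau_1\le1$.*

(a) *For $0<\beta\le1$ we have $\sum_{k:\,a_k>0}a_k^q\tau_k^{\beta-1}\le\tau_1^\beta/\beta$.*

(b) *Let $\nu_j$ be measurable functions on a measure space such that $\{\nu_j<t\}$ has measure at most $Lt$ for all $t>0$. Let $\theta>0$. Outside a set of measure at most $c(\theta)L\tau_1^\theta$, we have*
$$\sum\{a_j^q:\ j\ge k,\ \nu_j\ge\tau_k^\theta\}\ge\tau_k/4\quad\text{for every }k.$$

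*Proof.* The $k$-th term in (a) is at most $\int_{\tau_{k+1}}^{\tau_k}t^{\beta-1}dt$.

For (b), group the indices with $\tau_k>0$ according to $2^{-l-1}<\tau_k\le2^{-l}$. Let $k_l$ be the last index of a nonempty group. By Markov's inequality, outside a set of measure $2L2^{-l\theta}$, the indices $j\ge k_l$ with $\nu_j<2^{-l\theta}$ carry at most half of $\tau_{k_l}$. The other indices $j\ge k_l$ then carry at least $2^{-l-2}$, which proves the inequality for the whole group. Now sum over $l$ with $2^{-l}<2\tau_1$. □

## 4. GENERIC WELL-POSEDNESS RESULTS

We need Stegall's variational principle in the following form.

**Theorem 4.1** (Stegall [15]). *Let $U$ be a nonempty bounded closed convex subset of a reflexive Banach space, and let $F:U\to\mathbb R$ be upper semicontinuous and bounded above. Then $F+\ell$ attains its maximum on $U$ for some continuous linear functional $\ell$.*

**Theorem 4.2.** *Let $m\ge2$, let $T$ be potential, and suppose that $\bar\rho(t)=o(t^{(m+1)/2})$ as $t\to0$. Then the problem is well-posed and stable at every $B$ in a residual subset of $L(X,\mathbb R^m)$.*

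The parametrization in step (ii) below is the one behind Dudley's approximation of convex bodies [2], and step (iv) follows Fort [5]. A comparison of a dimension with a modulus of asymptotic smoothness also occurs in the work of Lindenstrauss, Preiss & Tišer [12] on differentiability.

*Proof.* There are four steps. The first three show that, given $B^0$ and $\delta>0$, the problem is well-posed at $B^0+(b,\dots,b)$ for some $b\in X^*$ with $\|b\|\le\delta$.

(i) *Choice of $b$.* Let $A$ be the affine hull of $\Delta$, with its $(m-1)$-dimensional Lebesgue measure. For $s\in\mathbb R^m$, let $s'$ be the orthogonal projection of $s$ onto $A-A$. Choose a ball $Z\subset A$ containing the $1$-neighborhood in $A$ of the bounded set $\{\xi+h_{B^0}(x)':\xi\in\Delta,\ x\in K\}$. For $z\in A$ and $b\in X^*$, define
$$\psi(z,s)=\min_{\xi\in\Delta}\Big(\xi\cdot s+\tfrac12|\xi-z|^2\Big),$$
$$E_b(z)=\sup_{x\in K}\big(\psi(z,h_{B^0}(x))+\langle b,x\rangle\big),\qquad F(b)=\int_ZE_b(z)\,dz.$$
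The function $F$ is Lipschitz on $X^*$. By Theorem 4.1, some $F+\ell$ attains its maximum over the ball of radius $\delta$ at a point $b$. If $L$ is the Lipschitz constant of $F+\ell$, then for all $w\in X^*$,
$$F(b+w)-F(b)+\ell(w)\le L(\|b+w\|-\delta)_+.$$
Hence, for all small $t>0$ and every weakly null sequence with $\|w_n\|\le1$,
$$\limsup_nF(b+tw_n)-F(b)\le L\delta\,\bar\rho(t/\delta).\tag{4.1}$$
(If $\|b\|<\delta$, the left side is at most $0$ for small $t$.) Put $B=B^0+(b,\dots,b)$. Note that $h_B(x)'=h_{B^0}(x)'$ and $E_b(z)=\sup_{x\in K}\psi(z,h_B(x))$.

(ii) *A noncompact sequence of approximate solutions increases $F$.* Suppose that $x_n\in S_{\varepsilon_n}(B)$, $\varepsilon_n\to0$, and $(x_n)$ has no norm convergent subsequence. Take $\xi_n$ from Lemma 3.2(a). Passing to a subsequence, we may assume that
$$x_n\rightharpoonup x,\qquad\|x_n-x\|\ge2c>0,\qquad\xi_n\to\xi,\qquad h_B(x_n)\to s.$$
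Then $\xi\cdot h_B(y)\le\xi\cdot s$ for all $y\in K$.

Choose unit functionals $v_n$ norming $x_n-x$. We may assume that $v_n\rightharpoonup v$. Then $w_n=(v_n-v)/2$ is weakly null, $\|w_n\|\le1$, and $\liminf_n\langle w_n,x_n\rangle\ge c$. Testing the supremum that defines $E_{b+tw_n}$ first at a fixed element of $K$ and then at $x_n$, we obtain
$$\liminf_nE_{b+tw_n}(z)\ge\max\{E_b(z),\ \psi(z,s)+ct\}.\tag{4.2}$$

For $\eta,z\in A$ we have the identity
$$\eta\cdot s+\tfrac12|\eta-z|^2=z\cdot s-\tfrac12|s'|^2+\tfrac12|\eta+s'-z|^2.$$
It shows that $\psi(z,s)\ge z\cdot s-\frac12|s'|^2$. With $z_0=\xi+s'$, it also gives
$$E_b(z)\le\xi\cdot s+\tfrac12|\xi-z|^2\le\psi(z,s)+\tfrac12|z-z_0|^2.$$
By (4.2) and Fatou's lemma, for $2ct<1$,
$$\liminf_nF(b+tw_n)-F(b)\ge\int_Z\Big(ct-\tfrac12|z-z_0|^2\Big)_+dz=c_m(ct)^{(m+1)/2},\tag{4.3}$$
where $c_m>0$ depends only on $m$.

(iii) *Density.* For small $t$, (4.1) and (4.3) contradict the hypothesis on $\bar\rho$. So every sequence $x_n\in S_{\varepsilon_n}(B)$ with $\varepsilon_n\to0$ has a norm convergent subsequence. Its limit lies in $S(B)$ by Lemma 3.2(c). Thus the problem is well-posed at $B$.

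(iv) *Residuality.* Let $O_r$ be the set of $B$ such that, for some $\varepsilon>0$, finitely many closed balls of radius $r$ cover $S_\varepsilon(B)$. It is open by (2.1). It contains every point of well-posedness, so it is dense. If $B\in\bigcap_iO_{1/i}$, every sequence as in Definition 2.2(1) is totally bounded, and the problem is well-posed at $B$ by Lemma 3.2(c).

Let $V_r$ be the open set of points having a neighborhood in which any two solution sets are at Hausdorff distance at most $2r$. Near a point of $O_r$, all sets $S(B)$ are covered by the same finitely many closed balls $D_i$ of radius $r$. Each set $\{B:S(B)\cap D_i\ne\emptyset\}$ is closed, by weak compactness and Lemma 3.2(c), and so has nowhere dense boundary. Off these boundaries, the family of balls met by $S(B)$ is locally constant. Therefore $V_r$ is dense. The set $\bigcap_i(O_{1/i}\cap V_{1/i})$ has the required properties. □

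## 5. PROBLEMS THAT REMAIN ILL-POSED UNDER PERTURBATION

We first show that the exponent in Theorem 4.2 is sharp. The example attaches to a smooth convex function a sequence of almost touching pieces, each with slope one in a new coordinate. A convex function on Hilbert space with a large set of points of Fréchet nondifferentiability was constructed earlier by Matoušek & Matoušková [13]. Here the bad set must meet every simplex in an open family.

**Theorem 5.1.** *Let $m\ge2$ and $(m+1)/(m-1)<p<\infty$, and let $X$ contain an isomorphic copy of $\ell^p$. There are a bounded closed convex set $K\subset X$ and a nonempty open set $\mathcal U\subset L(X,\mathbb R^m)$ such that, for $T=0$, the problem is neither well-posed nor stable at any $B\in\mathcal U$.*

*Proof.* Restriction of operators to a closed subspace is continuous, open and onto, so we may take $X=\ell^p$. Put $d=m-1$ and $q=p/(p-1)$. The hypothesis says that $q<1+d/2$.

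(i) *The set $K$.* Let $(c_k,\eta_k)_{k\ge1}$ run infinitely often through each pair formed by a rational point of the unit ball of $\mathbb R^d$ and a rational number in $(0,1)$. On $Y=\mathbb R^d\times\ell^q$ define
$$\phi_0(u,w)=|u|^2+\sum_j|w_j|^q,$$
$$\phi_k(u,w)=\phi_0(u,w)+w_k-\eta_k-|u-c_k|^2-\sum_{j\ge k}|w_j|^q\qquad(k\ge1).$$
These functions are convex and uniformly Lipschitz on bounded sets. Their supremum $\Phi=\sup_{k\ge0}\phi_k$ is finite, convex and Lipschitz on bounded sets.

Identify $X$ with the space of continuous affine functions $x(u,w)=\alpha+\alpha'\cdot u+\sum_kx_kw_k$ on $Y$, and let $\delta_y\in X^*$ be evaluation at $y$. Fix a simplex in $\mathbb R^d$, with vertices $v_1,\dots,v_m$, that contains the ball of radius $2$. Put
$$K=\{x\in X:\ x\le\Phi,\ \|x\|\le R\}.$$
Here $R$ is so large that $K$ contains all affine supports of $\Phi$ at points within distance $10$ of $\operatorname{co}\{(v_j,0)\}$.

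Let $\mathcal U$ be a small neighborhood of $(\delta_{(v_j,0)})_j$. Every $B\in\mathcal U$ has the form $(\lambda_j\delta_{y_j})_j$, with $\frac12<\lambda_j<2$ and $y_j$ near $(v_j,0)$. By Lemma 3.1(c), $S(B)$ is the set of affine supports of $\Phi$ at points of $\Sigma=\operatorname{co}\{y_j\}$. The set $\Sigma$ is the graph of an affine map $u\mapsto w(u)$ over a simplex containing the unit ball. Let $a_k=\max_\Sigma|w_k|$ and $\tau_k=\sum_{j\ge k}a_j^q$. By shrinking $\mathcal U$ we make $\tau_1$ uniformly as small as we wish.

(ii) *Some $y_*\in\Sigma$ satisfies $\Phi(y_*)=\phi_0(y_*)$.* Put $\sigma=(q-d/2)_+<1$, and choose $\theta>0$ with $\beta=1-\sigma(1+q\theta)>0$. Apply Lemma 3.3(b) on the unit ball of $\mathbb R^d$ with $\nu_j(u)=|w_j(u)|/a_j$, read as $\infty$ if $a_j=0$. Its hypothesis holds with a uniform constant because the $w_j$ are affine. Outside a set of measure $O(\tau_1^\theta)$ we get
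$$\sum_{j\ge k}|w_j(u)|^q\ge\tfrac14\tau_k^{1+q\theta}\quad\text{for all }k.$$
If $\phi_k>\phi_0$ at $(u,w(u))$ for such a $u$, then
$$a_k>\tfrac14\tau_k^{1+q\theta}\qquad\text{and}\qquad|u-c_k|<a_k^{1/2}.$$
Summing over the indices that satisfy the first inequality, Lemma 3.3(a) gives
$$\sum a_k^{d/2}\le\sum a_k^{q-\sigma}\le4\sum a_k^q\tau_k^{\beta-1}\le4\tau_1^\beta/\beta.$$
So the corresponding balls have total measure $O(\tau_1^\beta)$. For small $\mathcal U$, some $u_*$ in the unit ball avoids these balls and the exceptional set. Take $y_*=(u_*,w(u_*))$.

(iii) *Instability.* Fix a rational $\eta\in(0,1)$ and a rational point $c$ of the unit ball with $|u_*-c|^2<\eta$. Let $k\to\infty$ through the indices with $(c_k,\eta_k)=(c,\eta)$. Write $e_k$ for the $k$-th unit vector of $\ell^q$.

Fix $0<t<\eta/2$ with $t^{q-1}<1/4$. For large $k$ and all $y\in\Sigma$ we have $\phi_k(y+te_k)<\phi_0(y)$. Each $\phi_l$ with $l\neq k$ depends on $w_k$ at most through the term $|w_k|^q$. Therefore $\Phi(y+te_k)-\Phi(y)\le(a_k+t)^q$. It follows that, for large $k$,
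$$x_k\le1/4\quad\text{for every }x\in S(B).$$

On the other hand,
$$\Phi(y_*+4\eta e_k)\ge\phi_k(y_*)+4\eta\ge\Phi(y_*)+2\eta-a_k-\tau_k.$$
So, for large $k$, an affine support $x'$ of $\Phi$ at $y_*+4\eta e_k$ has $x'_k\ge2/5$. It belongs to $S(B')$, where $B'=(\lambda_j\delta_{y_j+4\eta e_k})_j$ and $\|B'-B\|\le8\eta$.

Now let $\eta\to0$, choosing $k$ larger and larger. The points $x'$ stay at distance at least $3/20$ from $S(B)$ and have no convergent subsequence. In view of (2.1), both properties fail at $B$. □

The next example uses two effects that have no potential. A triangular term, monotone by Hardy's inequality, limits the number of coordinates that can become large. A rotation confines each large coordinate to a short interval of weights.

**Theorem 5.2.** *Let $m\ge2$, and let $X$ contain a complemented isomorphic copy of $\ell^2$. There are a bounded closed convex set $K\subset X$, a single-valued, bounded, norm continuous and monotone mapping $T$ on $K$, and $\delta>0$ such that the problem is neither well-posed nor stable at any $B$ with $\|B\|<\delta$.*

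*Proof.* Composing functionals with a projection, we reduce to the real Hilbert space $H=\mathbb R\times\ell^2(\mathbb C)$. Let $H_n$ be the subspace on which the complex coordinates beyond the $n$-th vanish. Let $e_k$ be the real unit vector of the $k$-th complex coordinate.

Put $\gamma=1/32$, and let $(c_k,s_k)_{k\ge1}$ be dense in $[-\frac12,\frac12]^2$. We shall choose constants $r,\varepsilon,\kappa,s_*\in(0,\frac12]$, in this order. The symbol $\lesssim$ hides absolute constants. The proof has six steps.

(i) *An auxiliary mapping.* For $p=(u,w)\in H$ with $\|p\|\le r$, define
$$d_k=u-c_k,\qquad\mu_k=d_k^8|w_k|^2+2^{-k},\qquad R_k=\sum_{j\ge k}\mu_j,$$
$$\lambda_k=\int_0^1(R_{k+1}+t\mu_k)^{-\gamma}dt,\qquad\sigma_k=\lambda_kd_k^8,\qquad g_k=|w_k|-d_k^2-R_k^{1-\gamma}.$$
Then $|d_k|\le1$, $R_1\le2$ and $R_k^{-\gamma}\le\lambda_k\le2R_k^{-\gamma}$. Jensen's inequality gives $\sum\lambda_k^a\mu_k\le\int_0^2t^{-a\gamma}dt\lesssim1$ for $1\le a\le4$. By Hölder's inequality, with $a=4/3$ and $a=4$,
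$$E:=\sum\lambda_kd_k^6|w_k|^2\lesssim\|w\|^{1/2},\qquad\sum\sigma_k^2|w_k|^2\lesssim\|w\|.\tag{5.1}$$
Choose $r$ so that $E\le10^{-3}$. Since $R_k\ge d_k^8|w_k|^2$, we also have
$$g_k>0\quad\Longrightarrow\quad\sigma_k\le2|w_k|^{4-6\gamma}\le2|w_k|^3.\tag{5.2}$$

For $p\in\bigcup_nH_n$, let $\zeta(p)$ be the maximizer of $\sum(\zeta_kg_k-2^{-k-1}\zeta_k^2)$ subject to $\zeta_k\ge0$ and $\sum\zeta_k\le1$. It has the following properties.

- $\zeta_k>0$ implies $g_k>0$. In particular, $\zeta_k=0$ near $w_k=0$.
- $\zeta_k=2^k(g_k)_+$ for all $k$ whenever $\sum\zeta_k<1$ or $\sum2^k(g_k)_+\le1$.
- On $H_n$, $\zeta$ is a Lipschitz monotone function of $(g_1,\dots,g_n)$.

Define
$$N(p)=p+\sum_k\lambda_k\nabla\mu_k+\varepsilon\sum_k\zeta_k\nabla g_k.$$
This mapping sends the $r$-ball of $H_n$ into $H_n$, is Lipschitz there, and satisfies $N(0)=0$. Since $R_j^{-\gamma}\le\lambda_k$ for $j\le k$, the $k$-th coordinate of $x=N(p)$ is a positive multiple of $w_k$, and
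$$|w_k|+\varepsilon\zeta_k\le|x_k|\le(1+2\sigma_k)|w_k|+\varepsilon\zeta_k.\tag{5.3}$$
By (5.1), $\|N(p)\|\lesssim\|p\|^{1/2}+\varepsilon$. Choose $\varepsilon\le\min\{1/12,r/4\}$ so small that, for some $r_1>0$ independent of $n$,
$$\|N(p)\|\ge r/4\quad\Longrightarrow\quad\|p\|\ge r_1.\tag{5.4}$$

(ii) *$N$ is strongly monotone.* Work in $H_n$, at a point where $\zeta$ is differentiable and $w_1,\dots,w_n\ne0$. Almost every point is of this kind. Dots denote derivatives in a direction $\dot p=(\dot u,\dot w)$, and $\alpha_k=\arg w_k$. Put
$$A=\sum\sigma_k|\dot w_k|^2,\qquad Q=\sum\lambda_k\dot\mu_k^2/\mu_k.$$
Direct differentiation gives $Q\le8A+128E\dot u^2$ and
$$d_k^8|\dot w_k|^2-200d_k^6|w_k|^2\dot u^2\le\ddot\mu_k\le3d_k^8|\dot w_k|^2+312d_k^6|w_k|^2\dot u^2.\tag{5.5}$$

Let $\varphi=\dot\mu_k/\mu_k$ on $(R_{k+1},R_k]$, and let $\Psi(t)=\int_0^t\varphi$. Then
$$\mu_k\dot\lambda_k=-\gamma\int_{R_{k+1}}^{R_k}t^{-\gamma-1}\Psi\,dt.$$
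The Cauchy–Schwarz inequality and the weighted Hardy inequality yield
$$\sum\frac{\mu_k\dot\lambda_k^2}{\lambda_k}\le\gamma^2\int_0^{R_1}t^{-\gamma-2}\Psi^2dt\le\frac{4\gamma^2}{(1+\gamma)^2}\int_0^{R_1}t^{-\gamma}\varphi^2dt\le4\gamma^2Q.\tag{5.6}$$
Hence $|\sum\dot\lambda_k\dot\mu_k|\le2\gamma Q\le A/2+8E\dot u^2$. By (5.5) and the concavity of $t^{1-\gamma}$,
$$\ddot g_k\ge|w_k|\dot\alpha_k^2-2\dot u^2-3A-312E\dot u^2.$$
Also $\sum\dot\zeta_k\dot g_k\ge0$. Substituting these estimates in
$$\Gamma:=\langle\dot x,\dot p\rangle=\|\dot p\|^2+\sum(\lambda_k\ddot\mu_k+\dot\lambda_k\dot\mu_k)+\varepsilon\sum(\zeta_k\ddot g_k+\dot\zeta_k\dot g_k),$$
we obtain
$$\Gamma\ge\tfrac12\|\dot p\|^2+\tfrac14A+\varepsilon\sum\zeta_k|w_k|\dot\alpha_k^2.\tag{5.7}$$

Thus $N$ is strongly monotone with constant $1/2$. Let $K$ be the closed ball of radius $r/2$ in $H$. For $x\in K\cap H_n$ we have $\langle N(p)-x,p\rangle\ge0$ on the $r$-sphere of $H_n$. By Brouwer's theorem, $x=N(p)$ for some $p\in H_n$, which is unique. The inverse $x\mapsto p(x)$ is $2$-Lipschitz, so it extends to $K$.

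(iii) *The criteria.* For $x\in K$, $p(x)=(u,w)$ and $|s|\le\frac12$, put $\chi_k=1/(1+\sigma_k)$ and
$$M_s(x)=\Big(u-s,\ \big(w_k+\mathrm i\kappa(s-s_k)\chi_kx_k\big)_{k\ge1}\Big).$$
This mapping is bounded, continuous in $x$ by dominated convergence, and affine in $s$. On $K\cap H_n$ it is Lipschitz, and almost everywhere
$$\langle\dot M_s,\dot x\rangle\ge\Gamma-\kappa\sum|\dot\chi_k|\,|x_k|^2|\dot\alpha_k|.\tag{5.8}$$

By (5.3) and (5.7), $\sum|x_k||w_k|\dot\alpha_k^2\lesssim\Gamma$. Next,
$$\dot\chi_k^2\lesssim\frac{\sigma_k}{(1+\sigma_k)^4}\Big(\lambda_kd_k^6\dot u^2+\frac{d_k^8\dot\lambda_k^2}{\lambda_k}\Big),$$
while (5.2) and (5.3) give $\sigma_k|x_k|^3\lesssim(1+\sigma_k)^4|w_k|^3$. With (5.6), we get
$$\sum\frac{|x_k|^3\dot\chi_k^2}{|w_k|}\lesssim E\dot u^2+Q\lesssim\Gamma.$$
By Cauchy–Schwarz, the sum in (5.8) is $\lesssim\Gamma$. Fix $\kappa$, independently of $n$, so that the right side of (5.8) is nonnegative. Then $M_s$ is monotone on each $K\cap H_n$, and on $K$ by continuity.

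We have $\langle M_s(x),x\rangle\ge\frac12\|p(x)\|^2-|s|\,\|x\|$. By (5.4) and Brouwer's theorem, we can choose $s_*$, independently of $n$, with the following property.

$(*)$ If $|s|\le s_*$, $b\in H_n$ and $\|b\|\le s_*$, then $M_s(x)=b$ has a solution $x\in H_n$ with $\|x\|\le r/4$.

Set $T_1=M_{-s_*}$ and $T_2=\dots=T_m=M_{s_*}$. Writing $b=(b^0,(b^k)_k)$, any solution in $(*)$ satisfies
$$u=s+b^0,\qquad|b^k|^2=|w_k|^2+\kappa^2(s-s_k)^2\chi_k^2|x_k|^2.\tag{5.9}$$
Until the last paragraph of the proof, suppose that $b_1,\dots,b_m\in H_n$ and $\|B\|<\delta\le s_*/2$.

(iv) *$S(B)\subset H_n$.* Let $x\in S(B)$. By Lemma 3.1(c), $\langle M_s(x)-b,y-x\rangle\ge0$ on $K$ for some $|s|\le s_*$ and some $b\in H_n$ with $\|b\|<\delta$. Let $v$ be a unit vector of the $k$-th complex coordinate, where $k>n$. For small $t>0$, use $(*)$ to solve $M_s(y^t)=b+tv$ in $H_k$. Monotonicity gives $\langle v,y^t-x\rangle\ge0$.

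By (5.9), the $k$-th coordinate of $p(y^t)$ has modulus at most $t$. Since $R_k\ge2^{-k}$, the number $\sigma_k$ stays bounded, and $g_k<0$ for small $t$. So $(y^t)_k\to0$ by (5.3). Thus $\langle v,x\rangle\le0$ for every such $v$, and $x_k=0$.

(v) *A solution with $\sum\zeta_k\le1/4$.* Let $b(s)$ be affine on $I=[-s_*,s_*]$, with end values $b_1$ and $b_2$. Put $a_k=\max_I|b^k(s)|$ and $\tau_k=\sum_{j\ge k}a_j^2$, so that $\tau_1\le2\delta^2$. The function $u(s)=s+b^0(s)$ has slope at least $1/2$. Hence Lemma 3.3(b) applies on $I$, with a uniform $L$, to
$$\nu_j(s)=\min\{|u(s)-c_j|,\ |b^j(s)|/a_j\},\qquad\theta=\gamma/10,$$
where the ratio is read as $\infty$ if $a_j=0$. Take $s$ outside the exceptional set, and take any solution $x=N(p)$ of $M_s(x)=b(s)$ from $(*)$.

Suppose that $j\ge k$ and $\nu_j(s)\ge\tau_k^\theta$. Then $d_j^2\ge\tau_k^{2\theta}\ge a_j\ge|w_j|$, so $\zeta_j=0$. Now (5.3) and (5.9) give $|b^j(s)|^2\le5|w_j|^2$, whence $\mu_j\ge\tau_k^{10\theta}a_j^2/5$. Summing over such $j$, we find $R_k\ge\tau_k^{1+\gamma}/20$.

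If $\zeta_k>0$, then $a_k\ge|w_k|>R_k^{1-\gamma}$. So $k$ belongs to
$$\mathcal A=\{k:\ a_k>\tau_k^{1-\gamma^2}/20\},$$
a set that does not depend on $s$. By (5.2), (5.3) and (5.9),
$$\sum_k\zeta_k\le\frac2{\varepsilon\kappa}D(s),\qquad\text{where }D(s)=\sum_{k\in\mathcal A}\frac{a_k}{|s-s_k|}.$$
Put $\beta=1-\gamma^2/2$ and $\beta'=1-(1-\gamma^2)(2-\beta)>0$. Since $\beta<1$, Lemma 3.3(a) gives
$$\int_ID(s)^\beta ds\lesssim\sum_{k\in\mathcal A}a_k^\beta\lesssim\sum_{k\in\mathcal A}a_k^2\tau_k^{\beta'-1}\lesssim\tau_1^{\beta'}.$$
The exceptional set has measure $O(\tau_1^\theta)$. So we can fix $\delta$, independently of $n$, such that some $s\in I$ and a corresponding solution $x=N(p)$ satisfy $\sum\zeta_k(p)\le1/4$.

(vi) *Instability.* Keep these $s$, $x$ and $p=(u,w)$. Let $k\to\infty$ along indices with $(c_k,s_k)\to(u,s)$. For $k>n$,
$$g_k(p+te_k)=t-d_k^2-(d_k^8t^2+2^{1-k})^{1-\gamma}\qquad(t\ge0).$$
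Hence there are $t_k\to0$ such that $p^k=p+t_ke_k$ satisfies $g_k(p^k)=2^{-k-1}$.

For $j\le n$ we have $g_j(p^k)\to g_j(p)$, and $g_j(p^k)<0$ for all other $j\ne k$. So $\sum_j2^j(g_j(p^k))_+<1$ for large $k$. Therefore $\zeta_k(p^k)=1/2$, and $\zeta_j(p^k)\to\zeta_j(p)$ for $j\le n$. The bound $R_k\ge d_k^8t_k^2$ shows that $\lambda_k\nabla\mu_k\to0$ at $p^k$. Consequently
$$x^k:=N(p^k)=x+\tfrac\varepsilon2e_k+o(1).$$
For large $k$ this point lies in $K$, and $|(x^k)_k|\ge\varepsilon/2$ by (5.3). Since $s_k\to s$, the vector $z^k=M_s(x^k)-M_s(x)$ tends to $0$. By Lemma 3.1(c),
$$x^k\in S\big(B+(z^k,\dots,z^k)\big),$$
whereas $\operatorname{dist}(x^k,S(B))\ge\varepsilon/2$ by (iv).

Finally, the operators considered in (iv)–(vi) are dense in $\{\|B\|<\delta\}$. So every neighborhood of every point of this ball contains two operators whose solution sets are at Hausdorff distance at least $\varepsilon/2$. This excludes stability. Every such neighborhood also contains operators with a solution satisfying $|x_k|\ge\varepsilon/2$ for arbitrarily large $k$. By (2.1), this excludes well-posedness. □

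To collect the results, call a class of problems *generically well-posed and stable in $X$* if, for every $K\subset X$ and every $T$ in the class, both properties hold for a residual set of $B$. Theorems 4.2 and 5.1 give the first corollary, since $L^p(0,1)$ contains copies of $\ell^p$ and $\ell^2$.

**Corollary 5.3.** *Let $m\ge2$ and $1<p<\infty$, and consider potential problems with $m$ criteria.*

(a) *In $\ell^p$ they are generically well-posed and stable if $p<(m+1)/(m-1)$, and are not if $p>(m+1)/(m-1)$.*

(b) *In $L^p(0,1)$ they are generically well-posed and stable if $m=2$ and $p<3$. They are not if $p>(m+1)/(m-1)$ or if $m\ge4$.*

**Corollary 5.4.** *In an infinite-dimensional Hilbert space, single-valued, bounded, continuous and monotone problems with $m$ criteria are generically well-posed and stable if and only if $m=1$.*

*Proof.* Theorem 5.2 covers $m\ge2$. For $m=1$, the mapping $b\mapsto S(b)$ is monotone, and it has nonempty values by the Browder–Hartman–Stampacchia theorem. Kenderov's theorem [8] states that a monotone operator with nonempty values on an Asplund space is single-valued and norm upper semicontinuous at each point of a residual set.

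At such a point $b$ the problem is stable. Let $S(b)=\{x\}$, $y\in S_\varepsilon(b)$, $\|v\|=1$, $t>0$ and $z\in S(b+tv)$. Adding the inequalities for $y$ and $z$ and using monotonicity gives $t\langle v,y-z\rangle\le\varepsilon$. Hence
$$\|y-x\|\le\varepsilon/t+\sup\{\|z-x\|:z\in S(b'),\ \|b'-b\|\le t\}.$$
Letting first $\varepsilon\to0$ and then $t\to0$ proves well-posedness. □

**Remark 5.5.** We have not decided the potential case in $\ell^p$ at $p=(m+1)/(m-1)$, where (4.1) and (4.3) have the same order. In particular, the case of three potential criteria in Hilbert space remains open.

## REFERENCES

1. Y. H. Cheng & D. L. Zhu: Global stability results for the weak vector variational inequality. *J. Global Optim.* **32** (2005), 543–550.
2. R. M. Dudley: Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* **10** (1974), 227–236.
3. G. Ewald, D. G. Larman & C. A. Rogers: The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* **17** (1970), 1–20.
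4. C. Finet, L. Quarta & C. Troestler: Vector-valued variational principles. *Nonlinear Anal.* **52** (2003), 197–218.
5. M. K. Fort, Jr.: Points of continuity of semi-continuous functions. *Publ. Math. Debrecen* **2** (1951), 100–102.
6. J. H. G. Fu, D. Pokorný & J. Rataj: Kinematic formulas for sets defined by differences of convex functions. arXiv:1505.03388.
7. F. Giannessi: Theorems of alternative, quadratic programs and complementarity problems. In: R. W. Cottle, F. Giannessi & J.-L. Lions (Eds.), *Variational inequalities and complementarity problems* (pp. 151–186). Wiley, Chichester, 1980.
8. P. S. Kenderov: Monotone operators in Asplund spaces. *C. R. Acad. Bulgare Sci.* **30** (1977), 963–964.
9. I. V. Konnov & J. C. Yao: On the generalized vector variational inequality problem. *J. Math. Anal. Appl.* **206** (1997), 42–58.
10. B.-S. Lee & M.-K. Kang: Vector variational inequality problems with generalized $C(x)$-L-pseudomonotone set-valued mappings. *J. Korea Soc. Math. Educ. Ser. B: Pure Appl. Math.* **11** (2004), 155–166.
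11. G. M. Lee, D. S. Kim, B. S. Lee & N. D. Yen: Vector variational inequality as a tool for studying vector optimization problems. *Nonlinear Anal.* **34** (1998), 745–765.
12. J. Lindenstrauss, D. Preiss & J. Tišer: *Fréchet differentiability of Lipschitz functions and porous sets in Banach spaces.* Princeton University Press, Princeton, 2012.
13. J. Matoušek & E. Matoušková: A highly non-smooth norm on Hilbert space. *Israel J. Math.* **112** (1999), 1–27.
14. M. Rocca: Genericity of well-posed vector optimization problems. arXiv:2106.00361.
15. C. Stegall: Optimization of functions on certain subsets of Banach spaces. *Math. Ann.* **236** (1978), 171–176.
16. J. Yu: Essential weak efficient solution in multiobjective optimization problems. *J. Math. Anal. Appl.* **166** (1992), 230–235.
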